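# The Complexity of Estimating Profile HMMs from Unaligned Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The profile hidden Markov model is the standard probabilistic formulation of Multiple Sequence Alignment. It is estimated from unaligned sequences by local search. We ask whether an efficient method with a guarantee exists when the data really come from the model.

In general the answer is no. Learning binary profiles is as hard as learning parity with noise, even if all emission probabilities are known and the output need not be a profile. Unconditionally, statistical query algorithms have complexity $2^{\Omega(n^{2/5})}$ on profiles with $n$ columns.

The answer becomes yes if the probabilities are bounded below and the match emissions are randomly perturbed by an arbitrarily small constant. The insertion and deletion rates may be high, unknown and different in every column. In polynomial time we then learn the distribution in total variation and align sequences to within $O(\log n)$ columns. In quasi-polynomial time we also return a profile HMM.

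## 1. Introduction

**Profile HMMs** Fix a finite alphabet $\Sigma$ and let $\Sigma_\#=\Sigma\cup\{\#\}$. A *profile* $\theta$ with $n$ columns (Krogh et al., 1994; Durbin et al., 1998) has a match state $M_j$, an insert state $I_j$ and a delete state $D_j$ in each column $j\in[n]$. Column $0$ holds a silent begin state and $I_0$. The permitted transitions out of any state of column $j<n$ lead to

$$M_{j+1},\qquad D_{j+1},\qquad I_j .$$

Those out of column $n$ lead to $I_n$ or to the end state. Match and insert states are *emitting*: they output one letter on each visit. Every state has its own probabilities. We write $P_\theta$ for the law of the output, which we pad with $\#$ when convenient. The hidden columns of the letters define a multiple alignment of the sequences drawn from $P_\theta$.

**Profile Estimation** The input is $n$ together with $N$ independent sequences from $P_\theta$, without their alignment. An algorithm *learns $P_\theta$ to accuracy $\varepsilon$* if it outputs a circuit that evaluates the probabilities of a distribution $Q$ with

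$$\mathrm{TV}(P_\theta,Q)=\tfrac12\|P_\theta-Q\|_1\le\varepsilon. \tag{1}$$

A profile is an acceptable output, since the forward algorithm evaluates it.

Yen et al. (2016) describe profile estimation as the probabilistic counterpart of consensus alignment. Its usual solver, Baum–Welch, is a local search. They propose a convex relaxation of the combinatorial problem, which performs well in experiments but is not always tight. This leaves open whether any efficient method, convex or not, can be guaranteed to work on data from the model. The NP-hardness of alignment (Elias, 2003) does not decide this, because it concerns adversarial sequences.

Results on general HMMs do not decide it either. Those models can compute noisy parities (Kearns et al., 1994; Mossel & Roch, 2006), but the construction stores a running parity in the state and updates it with each emitted bit. A profile passes through one of only two states, $M_j$ or $D_j$, in every column, and its transitions ignore the emitted letter.

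Known algorithms need conditioning assumptions, growing alphabets or conditional queries (Hsu et al., 2012; Sharan et al., 2017; Bhaskara et al., 2019; Liu & Moitra, 2025). Short windows predict any HMM with small error per letter (Sharan et al., 2018), but that bound is too weak to give (1).

The closest work is on trace reconstruction, for random, smoothed and arbitrary strings (Holden et al., 2020; Chen et al., 2021; Burudgunte et al., 2026; OpenAI, 2026). There the channel is known and is the same at every position. In that setting, Rivkin et al. (2025) recover uniformly random emission probabilities when the deletion rate is a sufficiently small constant. They also show that worst-case emission probabilities require $2^{\Omega(\sqrt n)}$ samples to recover, which is one reason to adopt (1).

We answer the question in both directions. Section 2 shows that arbitrary profiles are hard to learn, although few samples determine the hard instances. Section 3 gives a polynomial-time algorithm for smoothed profiles with unknown, position-specific rates. We know of no earlier result of either kind for profile HMMs.

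## 2. Problem Formulation

### 2.1. Arbitrary Profiles

For a secret $s\in\{0,1\}^d$, let $\mathrm{LPN}_s$ be the law of $(a,\langle a,s\rangle+e \bmod 2)$. Here $a$ is uniform in $\{0,1\}^d$ and $e\sim\mathrm{Bernoulli}(1/10)$. The *LPN assumption* says that, for uniform $s$, no polynomial-time algorithm distinguishes samples of $\mathrm{LPN}_s$ from uniform samples with constant advantage (Blum et al., 1993).

A *statistical query* of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function of a sequence, to within $\tau$ (Kearns, 1998). After rescaling, the expected counts used by Baum–Welch are such queries.

**Theorem 1 (Hardness).** *For every large $d$ there are binary profiles $\{\theta_s\}_{s\in\{0,1\}^d}$ with $n=\Theta(d^{5/2})$ columns. They share the same emission probabilities and never enter an insert state. For uniform $s$:*

*(a) Exhaustive search finds $s$ from $O(d)$ sequences with probability $1-o(1)$.*

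*(b) Under the LPN assumption, no polynomial-time algorithm learns $P_{\theta_s}$ to accuracy $1/10$ with probability $2/3$.*

*(c) For some absolute $c>0$, any algorithm making $2^{cd}$ statistical queries of tolerance $2^{-cd}$ outputs a distribution within $1/10$ of $P_{\theta_s}$ with probability at most $2^{-cd}$.*

The construction stores the running parity in the number of letters emitted so far. A fixed motif is repeated with random gaps. The rough length of gap $i$ displays $a_i$, and its exact length has parity $a_is_i$. The motif fades smoothly into the background, so only the sum of these parities is visible.

**Construction** Let $\Sigma=\{\pm1\}$, $R=\lceil d^{3/2}\rceil$ and

$$f(z)=\tfrac12e^{-z^2/d^2},\qquad \gamma(b)\propto e^{-b^2/d^2}\quad(b\in\mathbb Z,\ |b|\le R).$$

Given $a\in\{0,1\}^d$ and $p=(p_0,\dots,p_d)\in\{0,1\}^{d+1}$, put $a_0=0$ and generate a sequence as follows.

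1. Independently for $i=0,\dots,d$, draw $b_i$ from $\gamma$ conditioned on $b_i\equiv p_i \pmod 2$. Set the *gap* $\ell_i=10R(1+2a_i)+b_i$.
2. The sequence has length $\ell_0+\dots+\ell_d$. Its $i$-th *center* is position $\ell_0+\dots+\ell_{i-1}$, for $i\in[d]$.
3. Letters are independent. A letter at offset $j\in[-R,R]$ from a center has mean $f(j)$. All other letters are uniform.

Call the resulting law $\mathcal E(a,p)$. Let $P_s$ be its mixture over uniform $a$, with $p_0\sim\mathrm{Bernoulli}(1/10)$ and $p_i=a_is_i$ for $i\ge1$. Write $\mathrm{Enc}(a,y)=\mathcal E(a,(y,0,\dots,0))$, and let $P_*$ be the mixture of $\mathrm{Enc}(a,y)$ over uniform $(a,y)$.

Under $P_s$ and $P_*$ the gaps are independent. Both laws are therefore profiles, built as follows.

- Each copy of the motif is a run of $2R+1$ match states.
- Each background stretch has a random length in $[31R]$ and receives $31R$ columns with uniform emissions. It is entered at its first match state.
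- From the $h$-th match state of a stretch, $h<31R$, the path moves to the next delete state with probability $\Pr[\text{length}=h\mid\text{length}\ge h]$. Otherwise it moves to the next match state.
- Delete states lead to delete states until the stretch ends.

This defines $\theta_s$, with $\Theta(dR)$ columns and $P_{\theta_s}=P_s$. Rounding all probabilities to $\mathrm{poly}(d)$ bits changes these laws by at most $2^{-d}$, which we ignore.

**Lemma 1 (Only the Total Parity Is Visible).** *If $\sum_ip_i\equiv\sum_ip'_i \pmod 2$, then $\|\mathcal E(a,p)-\mathcal E(a,p')\|_1\le2^{-\Omega(d)}$ for every $a$.*

The proof is in Appendix A.

*Proof of Theorem 1.* We show that sequences and LPN samples can be converted into each other without knowing $s$. In one direction, Lemma 1 gives

$$\|P_s-\mathrm{Enc}(\mathrm{LPN}_s)\|_1\le2^{-\Omega(d)}. \tag{2}$$

For the other direction, call a position a *hit* if the $d$ letters starting there sum to at least $d/8$. At a center this sum has mean at least $d/(2e)>d/8$. Farther than $2R$ from all centers it has mean zero. By Hoeffding's inequality, except with probability $2^{-\Omega(d)}$, every center is a hit and every hit is within $2R$ of a center.

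Centers are at least $9R$ apart, so the hits determine each gap to within $4R$. They therefore determine $a$. The length of the sequence modulo $2$ is $\sum_ip_i$. Thus a fixed decoder maps $P_s$ to $\mathrm{LPN}_s$ and $P_*$ to the uniform law, up to error $2^{-\Omega(d)}$. It follows that

$$\mathrm{TV}(P_s,P_*)\ge0.4-o(1),\qquad \mathrm{TV}(P_s,P_{s'})\ge0.4-o(1)\quad(s\ne s'). \tag{3}$$

(a) The true secret predicts an LPN label with probability $0.9$, and any other secret does so with probability $0.5$. Decode $O(d)$ sequences, then apply Hoeffding's inequality and a union bound over the secrets.

(b) Given either LPN samples or uniform samples, encode them and run the learner for its allotted time. Let $Q$ be its output and put $\mathcal S=\{x:P_*(x)>Q(x)\}$. Membership in $\mathcal S$ can be tested efficiently. If $\mathrm{TV}(Q,P_s)\le0.1$, then (3) gives

$$P_*(\mathcal S)-P_s(\mathcal S)\ge\mathrm{TV}(P_*,Q)-0.1\ge0.2-o(1).$$

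Compare the frequency of $\mathcal S$ among $d$ fresh encoded samples with its frequency among $d$ samples that we draw from $P_*$. For LPN input, by (2), the frequencies differ by more than $0.1$ with probability at least $2/3-o(1)$. For uniform input both samples have law $P_*$, so this has probability $o(1)$. This contradicts the assumption.

(c) For a query $g$, let $\tilde g(a,y)$ be its mean under $\mathrm{Enc}(a,y)$. By (2),

$$\mathbb E_{P_s}g-\mathbb E_{P_*}g=0.8\,\mathbb E_{a,y}\big[\tilde g(a,y)(-1)^{y+\langle a,s\rangle}\big]\pm2^{-\Omega(d)},$$

where $(a,y)$ is uniform. Let $\tau=2^{-cd}$ with $c$ small. By Parseval's identity, the difference exceeds $\tau$ in absolute value for at most $4/\tau^2$ secrets.

Fix the algorithm's random bits and answer every query according to $P_*$. These answers are valid for all but $4\cdot2^{3cd}$ secrets. By (3), the output is within $1/10$ of at most one $P_s$. So the success probability is at most $(1+4\cdot2^{3cd})2^{-d}\le 2^{-cd}$. □

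Theorem 1 also rules out approximate likelihood maximization. If $\mathrm{TV}(Q,P_s)\ge0.1$, then $\sum_x\sqrt{Q(x)P_s(x)}\le e^{-0.005}$. By Markov's inequality, the average log-likelihood of $Q$ reaches that of $P_s$ minus $0.005$ with probability at most $e^{-0.0025N}$. There are $2^{O(nb)}$ profiles with $n$ columns and $b$-bit parameters. For $N$ a large multiple of $nb$, any of them that reaches this level satisfies (1) with $\varepsilon=0.1$, with high probability.

### 2.2. Smoothed Profiles

A profile is *$\sigma$-regular* if all its permitted transitions and all its emissions have probability at least $\sigma$. In the spirit of Spielman & Teng (2004), a *$\sigma$-smoothed* profile is produced in two steps.

1. An adversary chooses a profile with transition probabilities at least $\sigma$ and emission probabilities at least $2\sigma$.
2. Two letters are named $+1$ and $-1$. Independent variables $\xi_1,\dots,\xi_n$ are drawn uniformly from $[-1,1]$. At $M_j$, the probability of $+1$ is increased by $\sigma\xi_j$ and that of $-1$ is decreased by $\sigma\xi_j$.

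The result is $\sigma$-regular. Since $\sigma>0$ is any constant, the adversary may delete 99% of the columns, or make 99% of the letters insertions. From now on, constants may depend on $\sigma$ and $|\Sigma|$.

We use the following notation.

- $\nu_q$ is the law of the padded output started at the emitting state $q$, and $\nu_q(u)$ is the probability that this output begins with $u$.
- $v(q)$ is the expected number of visits to $q$, and $\bar\ell=\sum_qv(q)$ is the expected sequence length.
- $\tau_j$ is the expected number of letters emitted before column $j$.

Regularity gives

$$\sigma\le v(q)\le1/\sigma,\qquad \bar\ell=O(n),\qquad \sigma\le\tau_{j+1}-\tau_j\le2/\sigma. \tag{4}$$

Each column is entered at its match state with conditional probability at least $\sigma$. So a Chernoff bound gives, whenever $h-1\ge2B/\sigma$,

$$\Pr[\text{the path advances at least }h\text{ columns in }B\text{ emissions}]\le e^{-\sigma(h-1)/8}. \tag{5}$$

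## 3. Algorithm

### 3.1. Window Counting

The algorithm fits a Markov chain of logarithmic order. It assigns each window a coordinate, namely the average position at which that window occurs.

**Algorithm 1** Window Counting

> **input:** $N$ padded sequences and a window length $k$.
>
> 1. For $u\in\Sigma_\#^k$ and $a\in\Sigma_\#$, let $\hat A(ua)$ be the average number of non-$\#$ positions per sequence at which $ua$ starts. Put $\hat A(u)=\sum_a\hat A(ua)$.
> 2. Let $\hat H(u)$ be the average, per sequence, of the sum of the non-$\#$ positions at which $u$ starts.
> 3. Let $Q_0$ be the empirical law of the first $k$ symbols.
> 4. If $u\in\Sigma^k$ and $\hat A(u)>0$, set $Q(a\mid u)=\hat A(ua)/\hat A(u)$. Otherwise set $Q(\#\mid u)=1$.
>
> **output:** the order-$k$ chain $Q$ with initial law $Q_0$, and the coordinates $\hat T(u)=\hat H(u)/\hat A(u)$, with $0/0=0$.

**Theorem 2 (Smoothed Case).** *For each $\sigma>0$ and $\Sigma$ there is a constant $C$ with the following property. Let $\theta$ be a $\sigma$-smoothed profile with $n$ columns, and let $0<\varepsilon<1/2$. For suitable $k=O(\log(n/\varepsilon))$ and $N$, Algorithm 1 uses at most $(n/\varepsilon)^C$ sequences and time. With probability at least $1-\varepsilon$ over the perturbation and the sample:*

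*(a) $\mathrm{TV}(P_\theta,Q)\le\varepsilon$.*

*(b) With probability at least $1-\varepsilon$ over a fresh sequence $x$, every letter $x_t$ satisfies*

$$|\hat T(x_t\cdots x_{t+k-1})-\tau_j|\le C\log(n/\varepsilon),$$

*where $j$ is the column that emitted it.*

*(c) In additional time $(n/\varepsilon)^{C\log(n/\varepsilon)}$, the chain $Q$ can be rounded to an $n$-column profile $\theta'$ with $\mathrm{TV}(P_\theta,P_{\theta'})\le\varepsilon$.*

By (4), part (b) gives letters of the same column coordinates within $O(\log(n/\varepsilon))$ of each other. It also orders correctly any two letters whose columns differ by a large enough multiple of $\log(n/\varepsilon)$.

### 3.2. Coalescence of Alignments

The analysis uses the following *window experiment*. Choose an emitting state $S_1=q$ with probability $v(q)/\bar\ell$. Run the profile for $k$ emissions, obtaining states $S_1,\dots,S_k$ and symbols $x\in\Sigma_\#^k$. The end state repeats and emits $\#$. Then draw a second path $S'_1,\dots,S'_k$ independently from the conditional law of the path given $x$ and $\theta$.

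The two paths *meet* if $S_t=S'_t$ for some $t$. Let $\rho_k(\theta)$ be the probability that they do not.

**Lemma 2 (Coalescence).** *There are constants $B$ and $c>0$ such that $\mathbb E_\xi\,\rho_k(\theta)\le4ne^{-ck}$ for every $k=mB+1$ with $m\ge1$.*

This is the main step, and it is proved in Appendix B. To use it, define the *defects* of a profile relative to $Q$. Let $\Delta_0$ be the $\ell_1$ distance between $Q_0$ and the law of the first $k$ symbols. For an emitting state $q$, let

$$\Delta_q=\sum_{u\in\Sigma^k}\sum_{a\in\Sigma_\#}\big|\nu_q(ua)-\nu_q(u)Q(a\mid u)\big|. \tag{6}$$

**Lemma 3 (Local to Global).** *Every profile $\theta'$ of finite expected length satisfies $\|P_{\theta'}-Q\|_1\le\Delta_0+\sum_qv(q)\Delta_q$, where $v$ and the defects are those of $\theta'$.*

*Proof.* Replace the next-symbol laws of $P_{\theta'}$ by those of $Q$, one position at a time. This bounds the distance by

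$$\Delta_0+\sum_{t\ge1}\mathbb E\,\big\|P_{\theta'}(\cdot\mid x_1\cdots x_{t+k-1})-Q(\cdot\mid x_t\cdots x_{t+k-1})\big\|_1 .$$

By convexity, each term can only grow if we also condition on the state $S_t$ that emits $x_t$. Given that state, the earlier letters are irrelevant. So term $t$ is at most $\sum_q\Pr[S_t=q]\Delta_q$. Summing over $t$ proves the lemma. □

*Proof of Theorem 2(a) and (b).* Let $\delta=c_0\varepsilon/n$ for a small constant $c_0$. By Lemma 2 and Markov's inequality, some $k=O(\log(n/\varepsilon))$ gives $\rho_k\le\delta^3$ with probability at least $1-\varepsilon/2$.

Each of $\hat A(ua)$, $\hat H(u)$ and $Q_0(u)$ is an average of $N$ independent variables of variance $O(n^4)$. By Chebyshev's inequality, $N=\mathrm{poly}(n/\varepsilon)$ puts all of them within $\delta^3|\Sigma_\#|^{-k-1}$ of their means, with probability at least $1-\varepsilon/2$. Assume that both events hold. Write $A$ and $H$ for the means, so that $A(u)=\sum_qv(q)\nu_q(u)$.

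(a) In the window experiment, exchange the two paths after their first meeting, if they meet. Given $x$, this is a probability-preserving involution. Hence the laws of $(S_1,x,S_k)$ and $(S_1,x,S'_k)$ are within $2\rho_k$ in $\ell_1$.

Now generate one more symbol $a$ by continuing from the last state of each triple. The resulting laws of $(S_1,x,a)$ are

$$v(q)\nu_q(ua)/\bar\ell\qquad\text{and}\qquad v(q)\nu_q(u)Q^*(a\mid u)/\bar\ell,$$

where $Q^*(a\mid u)=A(ua)/A(u)$. They too are within $2\rho_k$. Moreover,

$$\sum_{u\in\Sigma^k}A(u)\,\|Q^*(\cdot\mid u)-Q(\cdot\mid u)\|_1\le2\sum_{u,a}|A(ua)-\hat A(ua)|\le2\delta^3 .$$

Therefore

$$\Delta_0\le\delta,\qquad \sum_qv(q)\Delta_q\le2\bar\ell\rho_k+2\delta^3\le\sigma\delta. \tag{7}$$

Lemma 3 gives $\|P_\theta-Q\|_1\le2\delta$.

(b) Let $\bar\tau(q)=\sum_tt\Pr[\text{letter }t\text{ is emitted by }q]/v(q)$. The choices between $M_j$ and $D_j$ form a two-state Markov chain with transition probabilities at least $\sigma$, so their correlations decay geometrically. Conditioning on column $j$ therefore changes the expected number of earlier letters by $O(1)$. Hence $\bar\tau(q)=\tau_j+O(1)$ for $q$ in column $j$. Also,

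$$T(u):=H(u)/A(u)=\mathbb E[\bar\tau(S'_1)\mid x=u].$$

By (5), we can choose $L=O(\log(n/\varepsilon))$ such that, in any $\sigma/2$-regular profile, $k+1$ emissions advance more than $L$ columns with probability at most $\delta^3$. Let $F$ be the event that $S_1$ and $S'_1$ are more than $L$ columns apart. On $F$, either the paths do not meet or one advances more than $L$ columns. So $\Pr[F]\le3\delta^3$. By (4),

$$|T(x)-\bar\tau(S_1)|\le O(L)+O(n)\Pr[F\mid x,S_1].$$

The last term exceeds $1$ with probability $O(n\delta^3)$. The expected number of letters of a fresh sequence where this happens is $\bar\ell\cdot O(n\delta^3)\le\varepsilon/2$.

Finally, a window with $A(u)<\delta|\Sigma_\#|^{-k}$ appears in a fresh sequence with probability at most $\delta$ in total. Every other window has $|\hat T(u)-T(u)|=O(n\delta^2)\le1$. □

### 3.3. Rounding Scheme

Lemma 3 applies to any profile, smoothed or not. Each defect depends, up to a small error, on only a few consecutive columns. A profile with small defects can therefore be found by dynamic programming.

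*Proof of Theorem 2(c).* Define $\tilde\Delta_q$ as in (6), but discard from the law of the first $k+1$ symbols all paths that advance more than $L$ columns. Define $\tilde\Delta_0$ likewise. Each $\tilde\Delta$ depends on at most $L+1$ consecutive columns and can be computed in polynomial time. A defect is $2$-Lipschitz in the underlying law. Hence $|\tilde\Delta-\Delta|\le2\delta$ for every $\sigma/2$-regular profile.

Consider the $\sigma/2$-regular profiles whose probabilities are multiples of $1/G$, where $G=\mathrm{poly}(n/\varepsilon)$. Rounding $\theta$ to this grid changes each truncated law by $O((k+L)/G)\le\delta$. By (4) and (7), all defects of $\theta$ are at most $\delta$. So some grid profile has all $\tilde\Delta\le5\delta$.

To find one, build a layered graph whose nodes are the grid settings of $L+1$ consecutive columns. Join settings in adjacent layers when they agree on their overlap. Remove the settings that violate one of the constraints $\tilde\Delta\le5\delta$. A path through all layers can be found in time $G^{O(L)}\mathrm{poly}(n/\varepsilon)$.

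The resulting profile $\theta'$ has all defects at most $7\delta$. Lemma 3 gives $\|P_{\theta'}-Q\|_1=O(n\delta)$. Together with $\|P_\theta-Q\|_1\le2\delta$, this proves (c) for small $c_0$. □

## 4. Discussion

Under the LPN assumption, no polynomial-time method, whether a convex relaxation or not, can estimate all profiles. The obstacle is computational, and it disappears for smoothed profiles even at high insertion and deletion rates.

The results have three limits.

- The exponent in Theorem 2 grows rapidly as $\sigma$ decreases, so we make no claim of practical efficiency.
- The polynomial-time output is a Markov chain. Obtaining a profile takes quasi-polynomial time, and we guarantee its distribution rather than its individual parameters.
- The hard profiles are neither regular nor perturbed. Whether regularity alone permits efficient learning remains open.

## 5. Appendix A: Proof for Lemma 1

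We use Poisson summation, as in Gaussian smoothing on lattices (Micciancio & Regev, 2007). A related cancellation between even and odd positions appears in the lower bound of Rivkin et al. (2025).

For $|b|\le R$, let $\Phi_b$ be the law of the letters at positions $[-2R,2R]$ when one motif is centered at $b$ in uniform background. We first show that, for every integer $g$,

$$\Big\|\sum_b(-1)^b\gamma(b)\gamma(g-b)\Phi_b\Big\|_1\le\mathrm{poly}(d)\,e^{-0.7d}. \tag{8}$$

For $x\in\{\pm1\}^{[-2R,2R]}$, define the entire functions of $z$

$$\Psi_z(x)=\prod_{|j|\le2R}\big(1+f(j-z)x_j\big),\qquad F_x(z)=e^{-(z^2+(g-z)^2)/d^2}\,\Psi_z(x).$$

For real $z$, $\Psi_z$ is a probability density relative to the uniform law. Since $R^2/d^2\ge d$, replacing $\Phi_b$ by $\Psi_b$ and removing the truncation of $\gamma$ changes the sum in (8) by at most $\mathrm{poly}(d)e^{-d}$ in $\ell_1$. The normalizing constant of $\gamma$ is at least $1$. So it suffices to bound $|\sum_{b\in\mathbb Z}(-1)^bF_x(b)|$ for each $x$.

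For $z=u+iv$ with $|v|\le d$, we have

$$\sum_j|f(j-z)|\le\frac e2\sum_je^{-(j-u)^2/d^2}\le\frac e2(\sqrt\pi\,d+1).$$

Since $e\sqrt\pi/2<2.41$, this gives $|F_x(z)|=O(e^{-u^2/d^2}e^{2.41d})$. Poisson summation gives

$$\sum_{b\in\mathbb Z}(-1)^bF_x(b)=\sum_{h\text{ odd}}\int_{\mathbb R}F_x(u)e^{i\pi hu}\,du .$$

Move the contour of term $h$ to $\mathrm{Im}\,z=d\cdot\mathrm{sign}(h)$. That term is then $O(d\,e^{2.41d-\pi|h|d})$. Summing over $h$ proves (8).

Taking total masses in (8) and summing over $|g|\le2R$ shows that each parity has $\gamma$-probability $\frac12\pm2^{-\Omega(d)}$.

Now suppose that $p'$ is obtained from $p$ by flipping $p_{i-1}$ and $p_i$. Fix all other gaps, and write $b=b_{i-1}$ and $g=b_{i-1}+b_i$. Given $g$, the total length and all centers except the $i$-th are fixed. The $i$-th center has offset $b$ from a fixed position, and no other motif comes within $2R$ of that position. The letters within distance $2R$ of it have law $\Phi_b$. The remaining letters are independent of these, with a law that does not depend on $b$.

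Before normalizing by the probabilities of the two parity conditions, the two measures differ by

$$\pm\sum_{g\equiv p_{i-1}+p_i}\ \sum_b(-1)^b\gamma(b)\gamma(g-b)\,(\text{law of the sequence given }b,g).$$

By (8), this has norm $2^{-\Omega(d)}$. Both normalizers are $\frac14\pm2^{-\Omega(d)}$, so the two laws are $2^{-\Omega(d)}$-close. Any two parity vectors with the same sum modulo $2$ are connected by at most $d$ such flips. □

## 6. Appendix B: Proof for Lemma 2

We first show that $B$ letters emitted by freshly perturbed columns are far from any law chosen in advance. The test correlates block sums, as Holden et al. (2020) do for random strings. Here an adversarial profile can turn small positional errors into fluctuations larger than the signal. We choose smooth test functions that cancel this effect to first order.

For this purpose, extend the profile by infinitely many smoothed columns, splitting each transition to the end state evenly between $M_{n+1}$ and $D_{n+1}$. All transition probabilities remain at least $\sigma/2$. Paths confined to the original columns keep their probabilities.

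**Lemma 4 (One Block).** *The following holds for all sufficiently large $B$, depending only on $\sigma$. Let $q$ be an emitting state of the extended profile, and fix $\xi_j$ for all columns up to and including that of $q$. Then every fixed sub-probability measure $\mu$ on $\Sigma^B$ satisfies*

$$\mathbb E_\xi\sum_{u\in\Sigma^B}\sqrt{\nu_q(u)\mu(u)}\le B^{-10}.$$

*Proof.* Call a probability *negligible* if it is smaller than every fixed power of $1/B$, uniformly over the profiles. Write $X\preceq y$ if, for each fixed $\beta>0$, the event $|X|>B^\beta y$ has negligible probability. Such bounds can be applied to polynomially many variables at once.

Renumber the columns so that $q$ lies in column $0$, and run the profile from $q$. Expectations include the unfixed $\xi_j$. Define:

- $y_t$, the value of letter $t$ if it is $\pm1$, and $0$ otherwise;
- $N_j$, the number of letters emitted in column $j$, and $Y_j$, the sum of their $y_t$;
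- $V_j$, the indicator that $M_j$ is visited;
- $t_j=\sum_{h<j}N_h$, its mean $\tau_j$, and $\eta_j=t_j-\tau_j$.

The increments of $\tau_j$ are bounded above and below by positive constants. Each $N_j$ has a geometric tail, so $N_j\preceq1$ and $Y_j\preceq1$.

*Step 1: concentration.* For $X\in\{N,Y,V\}$ and any finitely supported deterministic vector $\omega$,

$$\sum_j\omega_j(X_j-\mathbb EX_j)\preceq\|\omega\|_2. \tag{9}$$

To see this, reveal the columns in order, revealing $V_{j+1}$ together with column $j$. Later columns depend on the past only through the two-state chain $(V_j)$, which contracts by a factor $1-\sigma$ per step. So the $j$-th martingale difference is at most $O(1+N_j)\sum_{h\ge j}|\omega_h|(1-\sigma)^{h-j}$ in absolute value. Burkholder's and Young's inequalities bound each fixed $L^p$ norm of the sum by $O_p(\|\omega\|_2)$. Markov's inequality gives (9).

In particular, $\eta_j-\eta_h\preceq\sqrt{|j-h|}$, and $\eta_j\preceq\sqrt B$ for $j=O(B)$.

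*Step 2: test functions.* Let $W=B^{0.9}$ and $r=\lfloor B^{0.1}/4\rfloor$. Fix a nonzero smooth function $\psi$ supported in $(0,1)$. For $i\in[r]$, put

$$\varphi_i(t)=\alpha_i\,\psi(t/W-3i)+\alpha'_i\,\psi(t/W-3i-1),$$

where the unit vector $(\alpha_i,\alpha'_i)$ solves the single homogeneous equation

$$\sum_j\varphi'_i(\tau_j)\,\mathbb EY_j=0. \tag{10}$$

Then $\varphi_i$ is supported in $(1,B)$, and

$$\varphi_i=O(1),\qquad \varphi_i'=O(1/W),\qquad \varphi''_i=O(1/W^2),\qquad \sum_j\varphi_i(\tau_j)^2=\Theta(W).$$

Let $J_i$ be the set of columns with $(3i-\frac13)W<\tau_j<(3i+\frac73)W$. These are disjoint intervals of $O(W)$ columns. Since $\eta_j\preceq\sqrt B$, all letters in the support of $\varphi_i$ come from $J_i$, except with negligible probability. Define

$$Z_i=\sum_t\varphi_i(t)y_t-\sum_j\varphi_i(\tau_j)\mathbb EY_j,\qquad \Xi_i=\sum_j\varphi_i(\tau_j)\xi_j,\qquad \Lambda=\sum_{i\le r}\Xi_iZ_i .$$

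Each $Z_i$ is a fixed function of the first $B$ letters.

*Step 3: $Z_i\preceq\sqrt W$.* Taylor expansion about $\tau_j$ gives

$$Z_i=\sum_{j\in J_i}\varphi_i(\tau_j)(Y_j-\mathbb EY_j)+\sum_{j\in J_i}\varphi'_i(\tau_j)\eta_jY_j+\mathrm{err},$$

where $\mathrm{err}\preceq W(1/W+B/W^2)\le\sqrt W$. The first sum is $\preceq\sqrt W$ by (9).

In the second sum, fix $h\in J_i$ and write $\eta_j=(\eta_j-\eta_h)+\eta_h$. The first part contributes $\preceq W\cdot W^{-1}\cdot\sqrt W$. By (10) and (9), the second part contributes

$$\eta_h\sum_j\varphi'_i(\tau_j)(Y_j-\mathbb EY_j)\preceq\sqrt{B/W}\le\sqrt W.$$

*Step 4: $\Lambda$ is large.* Condition on the state path, which is independent of $\xi$. Outside a negligible set of paths, the pairs $(\Xi_i,Z_i)$ involve disjoint sets of columns and are therefore independent.

If $M_j$ is visited, it emits letter $t_j+1$. The perturbation shifts the mean of $y_{t_j+1}$ by $2\sigma\xi_j$. Since $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2=1/3$,

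$$\mathbb E[\Xi_iZ_i\mid\text{path}]=\frac{2\sigma}3\sum_jV_j\,\varphi_i(\tau_j)\,\varphi_i(t_j+1).$$

We have $\varphi_i(t_j+1)-\varphi_i(\tau_j)\preceq\sqrt B/W$ and $\mathbb EV_j\ge\sigma/2$. By (9), the conditional mean is thus at least $2c_1W$ for a constant $c_1>0$, outside a negligible set of paths.

Each product $\Xi_iZ_i$ is always $O(B^2)$. It is also $\preceq W$, by Step 3 and Hoeffding's inequality for $\Xi_i$. By Markov's inequality, the latter bound holds conditionally as well, outside a negligible set of paths. Truncating the products and applying Hoeffding's inequality gives $\Lambda-\mathbb E[\Lambda\mid\text{path}]\preceq W\sqrt r$. So $\Lambda\ge c_1rW$ except with negligible probability.

*Step 5: the test.* Let $\mathcal U_\xi$ be the set of $u\in\Sigma^B$ with

$$\max_i|Z_i(u)|\le B^{0.01}\sqrt W\qquad\text{and}\qquad\Lambda(\xi,u)\ge c_1rW.$$

By Steps 3 and 4, $\mathbb E_\xi\nu_q(\mathcal U_\xi^c)$ is negligible.

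Now fix any $u$ that meets the first condition. Then $\Lambda(\xi,u)$ is linear in $\xi$, and its squared coefficients sum to $O(rW^2B^{0.02})$. By Hoeffding's inequality, the second condition has probability $e^{-\Omega(B^{0.08})}$. Hence $\mathbb E_\xi\mu(\mathcal U_\xi)$ is negligible too. By Cauchy–Schwarz,

$$\sum_u\sqrt{\nu_q(u)\mu(u)}\le\sqrt{\nu_q(\mathcal U_\xi^c)}+\sqrt{\mu(\mathcal U_\xi)}.$$

Taking expectations and applying Jensen's inequality finishes the proof. □

We now chain the blocks together, using the fractional-moment method from the study of directed polymers (Comets & Vargas, 2006). When two paths are apart, the leading one reads fresh perturbations and Lemma 4 applies. When they are close, they have a constant chance of meeting.

*Proof of Lemma 2.* If $x_k=\#$, both paths are in the end state at time $k$ and have met. So consider only paths that avoid the end state. Their *skeletons* are

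$$\kappa=(q_0,\dots,q_m),\quad q_i=S_{iB+1},\qquad\kappa'=(q'_0,\dots,q'_m),\quad q'_i=S'_{iB+1}.$$

Block $i$ runs from index $i-1$ to index $i$ of the skeletons. Let $\lambda=32/\sigma$. Call a block:

- *long* if one of the paths advances more than $\lambda B$ columns in it;
- *separated* if it is not long, and one path finishes it in a column no later than the column where the other starts it;
- *overlapping* otherwise.

**Overlapping blocks give a chance to meet.** Let $j$ be the larger of the two starting columns of an overlapping block. Both paths finish the block in columns at least $j$. So each may move to $I_j$ for its second emission, stay there, and then move to its prescribed endpoint, using delete states as needed.

This route has at most $(\lambda+1)B$ transitions and $B$ emissions. Its joint probability with the observed letters is at least $\sigma^{(\lambda+2)B}$, and its conditional probability is no smaller. Given $x,\kappa,\kappa'$, the pieces of the two paths in the different blocks are independent. With at least $m/2$ overlapping blocks, the paths therefore fail to meet with probability at most

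$$\big(1-\sigma^{2(\lambda+2)B}\big)^{m/2}. \tag{11}$$

**Most blocks overlap.** Let $\nu_q(u;\tilde q)$ be the probability of emitting $u\in\Sigma^B$ from $q$ and having $\tilde q$ as the next emitting state. Put $K(q,\tilde q)=\sum_u\nu_q(u;\tilde q)$, which does not depend on $\xi$.

Since $\Pr[x]$ is at least both $\Pr[\kappa,x]$ and $\Pr[\kappa',x]$,

$$\Pr[\kappa,\kappa']=\sum_x\frac{\Pr[\kappa,x]\Pr[\kappa',x]}{\Pr[x]}\le\sum_x\sqrt{\Pr[\kappa,x]\Pr[\kappa',x]}\le\frac{\sqrt{v(q_0)v(q'_0)}}{\bar\ell}\prod_{i=1}^mh_i, \tag{12}$$

where

$$h_i=\sum_{u\in\Sigma^B}\sqrt{\nu_{q_{i-1}}(u;q_i)\,\nu_{q'_{i-1}}(u;q'_i)}\ \le\ \sqrt{K(q_{i-1},q_i)\,K(q'_{i-1},q'_i)}. \tag{13}$$

The last letter of $x$ contributes a factor of at most $1$ to (12).

Fix the two skeletons, and let $j_i$ be the larger of the columns of $q_i$ and $q'_i$. Then $h_1,\dots,h_i$ depend only on the $\xi_j$ with $j\le j_i$.

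If block $i$ is separated, the leading path starts it in column $j_{i-1}$. The trailing path's factor in (13) depends only on the $\xi_j$ with $j\le j_{i-1}$. Taking that factor as $\mu$ in Lemma 4 gives

$$\mathbb E[h_i\mid\xi_j,\ j\le j_{i-1}]\le B^{-10}.$$

Let $\bar h_i=B^{-10}$ for separated blocks, and let $\bar h_i$ be the right side of (13) for the other blocks. Conditioning successively, starting from the last block, gives $\mathbb E_\xi\prod_ih_i\le\prod_i\bar h_i$.

There are $O(B)$ emitting states within $\lambda B$ columns of $q$, so $\sqrt{K(q,\tilde q)}$ sums to $O(\sqrt B)$ over them. By (5), it sums to $O(e^{-B})$ over the remaining states. Hence, for fixed $(q_{i-1},q'_{i-1})$, the sum of $\bar h_i$ over $(q_i,q'_i)$ is:

- at most $C_1B$ over the overlapping choices;
- at most $C_1B^{-8}$ over the long and separated choices.

Here $C_1\ge1$ does not depend on $B$. The prefactor in (12) sums to at most $2n+1$ over $(q_0,q'_0)$. There are at most $2^m$ ways to choose which blocks overlap. So, averaged over $\xi$, the probability of fewer than $m/2$ overlapping blocks is at most

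$$(2n+1)\,2^m(C_1B)^{m/2}(C_1B^{-8})^{m/2}\le(2n+1)e^{-m}$$

once $B$ is a large enough constant. Adding (11) gives $\mathbb E_\xi\rho_k\le4ne^{-ck}$ for a constant $c>0$. □
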